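\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[top=2.54cm,right=3cm,left=3cm,bottom=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\br}{\bm{r}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\Ma}{M_{\bm{\alpha}}}

\title{Anderson Acceleration under Active Manifold Identification:\\ Local Convergence from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

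\begin{document}
\maketitle

\begin{abstract}
Li, Bai, Wang and Wang proved that a nonsmooth optimization algorithm which identifies an active manifold has a locally $\cC^2$ iteration mapping. They deduced that, if this mapping is contractive and the weights are bounded, Anderson acceleration converges locally R-linearly. We give a one-page proof of their theorem, with the same constants, that uses only calculus and the implicit function theorem. Earlier convergence proofs first show that an extrapolated point stays near the solution and then estimate the new residual. We estimate the linearized residual instead, and this one bound does both jobs. The argument also gives an explicit radius of convergence and allows the weights to grow geometrically.
\end{abstract}

\section{Introduction}

This paper concerns the minimization problem
\begin{equation}\label{eq:problem}
  \min_{\bx\in\R^n} F(\bx)
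\end{equation}
for a closed, possibly nonsmooth function $F:\R^n\to\R\cup\{\infty\}$. Proximal and splitting methods for \eqref{eq:problem} repeatedly apply a continuous mapping $H:\R^n\to\R^n$ in order to solve
\begin{equation}\label{eq:fixed}
  \bx=H(\bx).
\end{equation}
Anderson acceleration \cite{And} replaces the latest value of $H$ by an affine combination of several recent values. The weights are chosen to make the same combination of residuals as small as possible.

Toth and Kelley \cite{TK} proved local R-linear convergence for contractions with a Lipschitz derivative, assuming bounded weights. Chen and Kelley \cite{CK} weakened the smoothness requirement to $\cC^1$. Differentiability at the fixed point alone is used by Mai and Johansson \cite{MJ} for the proximal gradient method, by Bian and Li \cite{BL} for a safeguarded method, and by Lerman and Zhang \cite[Theorem 7.1]{LZ} for a method with capped weights.

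Particular classes of nonsmooth mappings are treated in \cite{BC,BCK}. Li, Bai, Wang and Wang \cite[Theorem 2]{LBWW} obtained a general result for algorithms that identify an active manifold. Building on an idea of Davis and Drusvyatskiy \cite{DD}, they show that identification makes $H$ smooth near the solution. Their proof rests on two outside theorems. It rewrites the subproblem defining $H$ as a program with equality and inequality constraints and applies Fiacco's sensitivity theorem \cite{Fia}. It then invokes \cite[Theorem 2.3]{TK}.

Most of the work lies in the second of these theorems, for which we know two lines of proof. The first \cite{TK,MJ} bounds the new iterate by the triangle inequality, which loses a factor depending on the weights and the memory. A second smallness condition on the initial point compensates for this loss. The new residual is then expanded, and a remainder proportional to it is absorbed into the left-hand side. The second line \cite{CK,LXL,BL} introduces the weighted average of the past iterates and bounds its distance to the solution, again by the triangle inequality. It then splits the new residual at this auxiliary point and estimates the two pieces.

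\medskip
{\bf Contributions.} We prove \cite[Theorem 2]{LBWW} in full without either outside theorem. For convergence, we bound the linearized residual $(\nabla H(\bx^*)-I)(\bx^{k+1}-\bx^*)$. This vector can be estimated from past iterates alone, so we need not know beforehand where $\bx^{k+1}$ lies. The bound gives both the error and the residual of $\bx^{k+1}$ with their final constants. Table~\ref{tab:compare} lists the steps that become unnecessary. For smoothness, we minimize in coordinates on the manifold, which avoids multipliers and constraints.

The algebraic identity behind our estimate is a rearrangement of one in \cite{TK}. Applying the implicit function theorem on the active manifold is a classical device; see, for example, \cite{Lew,VDFPD}. What we add is the observation that the identity also keeps the iterates near the solution. Section~\ref{sec:growth} uses this to relax the assumption of bounded weights.

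\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccc@{}}
\hline
Step in the convergence proof & \cite{TK,MJ} & \cite{LXL,BL} & This paper\\
\hline
Separate distance bound for an extrapolated point & yes & yes & no\\
Expansion of $H$ at an auxiliary point & no & yes & no\\
Absorption of a remainder into the left-hand side & yes & no & no\\
\hline
\end{tabular}
\caption{Steps used in convergence proofs. The proof in \cite{LBWW} relies on \cite{TK}.}
\label{tab:compare}
\end{table}

\section{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\cB_{\bx}(\rho)$ for the closed ball of radius $\rho$ about $\bx$, and $\nabla H$ for the Jacobian of $H$.

We use the implicit function theorem in its textbook form. Let $\Psi(\bm a,\bm b)$ be $\cC^p$-smooth, $p\ge1$, near a zero $(\bar{\bm a},\bar{\bm b})$ at which $\nabla_{\bm b}\Psi$ is invertible. Then the zeros of $\Psi$ in some neighborhood of $(\bar{\bm a},\bar{\bm b})$ form the graph of a $\cC^p$ mapping $\bm a\mapsto\bm b$ defined near $\bar{\bm a}$.

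\subsection{Anderson acceleration}

Algorithm~\ref{alg:AA} states the method. Each weight carries the index of the iterate it belongs to, and any minimizer may be taken in Step 4.

\begin{algorithm}
\caption{Anderson acceleration}\label{alg:AA}
\begin{algorithmic}[1]
\STATE Choose $\bx^0\in\R^n$ and a memory $m\ge1$.
\FOR{$k=0,1,2,\dots$}
\STATE Put $\br^k=H(\bx^k)-\bx^k$ and $m_k=\min(m,k)$. Sums below run over $k-m_k\le j\le k$.
\STATE Choose weights $\alpha^k_j$ minimizing $\|\sum_j\alpha^k_j\br^j\|$ subject to $\sum_j\alpha^k_j=1$.
\STATE Put $\bx^{k+1}=\sum_j\alpha^k_jH(\bx^j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Placing all the weight on $j=k$ is feasible, so
\begin{equation}\label{eq:LS}
  \Big\|\sum_j\alpha^k_j\br^j\Big\|\le\|\br^k\|.
\end{equation}
The following is Assumption A1 of \cite{LBWW}. The requirement $\gamma<1$ is implicit there in the choice of a rate $\hg\in(\gamma,1)$.

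\begin{assumption}\label{ass}
For a fixed point $\bx^*$ of $H$ and constants $\rho>0$, $\gamma\in(0,1)$ and $\Ma\ge1$:
\begin{itemize}
\item[(i)] $H$ is $\gamma$-Lipschitz on $\cB_{\bx^*}(\rho)$;
\item[(ii)] $\sum_j|\alpha^k_j|\le\Ma$ for every $k$.
\end{itemize}
\end{assumption}

\subsection{Manifold optimization}

\begin{definition}[Smooth manifold]\label{def:manifold}
A set $\cM\subset\R^n$ is a $\cC^3$ manifold of dimension $d$ around $\bx^*\in\cM$ if it coincides near $\bx^*$ with the zero set of a $\cC^3$ mapping $G:\R^n\to\R^{n-d}$ such that $\nabla G(\bx^*)$ has full row rank.
\end{definition}

A \emph{$\cC^3$-active manifold} of $F$ at $\bx^*$ is such a manifold relative to which $F$ is partly smooth \cite[Definition 2.7]{Lew}. Partial smoothness is what one uses to verify the next property for a specific algorithm. Our proof needs only Definition~\ref{def:manifold} and the property itself.

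\begin{definition}[Active manifold identification]
The algorithm $\bx^{k+1}=H(\bx^k)$ \emph{identifies} $\cM$ if $H$ maps some neighborhood of $\bx^*$ into $\cM$.
\end{definition}

A function $s:\R^n\times\R^n\to\R\cup\{\infty\}$ is \emph{$\cC^3$-smooth on $\cM$ near $\bx^*$} if its restriction to $\R^n\times\cM$ agrees with a $\cC^3$ function near $(\bx^*,\bx^*)$. A minimizer $\bar{\by}$ of a function $f$ is \emph{strong} if there is $c>0$ such that $f(\by)\ge f(\bar{\by})+c\|\by-\bar{\by}\|^2$ for all $\by$ near $\bar{\by}$.

\section{Anderson-accelerated algorithms that identify a manifold}

We now state and prove \cite[Theorem 2]{LBWW}. As in that paper, the mapping $H$ in \eqref{eq:fixed} is assumed to be continuous.

\begin{theorem}\label{thm:main}
Let $F$ have a $\cC^3$-active manifold $\cM$ at a Clarke critical point $\bx^*$. Suppose that the algorithm
\begin{equation}\label{eq:FPI}
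  \bx^{k+1}=H(\bx^k),\qquad H(\bx):=\operatorname*{arg\,min}_{\by\in\R^n}s(\bx,\by),
\end{equation}
produces a sequence converging to $\bx^*$ and identifies $\cM$. Suppose also that $s$ is $\cC^3$-smooth on $\cM$ near $\bx^*$, and that the global minimizer in \eqref{eq:FPI} is unique and strong. Then:
\begin{itemize}
\item[(i)] Near $\bx^*$, the mapping $H$ is $\cC^2$-smooth, and $H$ and $\nabla H$ are Lipschitz continuous.
\item[(ii)] Let Assumption~\ref{ass} hold and fix any $\hg\in(\gamma,1)$. If $\bx^0$ is close enough to $\bx^*$, the iterates of Algorithm~\ref{alg:AA} satisfy, for all $k\ge0$,
\begin{equation}\label{eq:rate}
  \|\br^k\|\le\hg^k\|\br^0\|
  \qquad\text{and}\qquad
  \|\bx^k-\bx^*\|\le\frac{1+\gamma}{1-\gamma}\,\hg^k\|\bx^0-\bx^*\|.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Passing to the limit in \eqref{eq:FPI} gives $H(\bx^*)=\bx^*$. Algorithm~\ref{alg:AA} commutes with translations because its weights sum to one, so we may assume $\bx^*=\bzero$.

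\smallskip
(i) If $\cM$ has dimension $d=0$, identification and continuity give $H\equiv\bzero$ near $\bzero$. Otherwise, reorder the coordinates and apply the implicit function theorem to $G$. Near $\bzero$, it describes $\cM$ as the set of points $\varphi(\bu)=(\bu,\psi(\bu))$ with $\bu\in\R^d$ small, where $\psi$ is $\cC^3$ and $\psi(\bzero)=\bzero$. The function $v(\bx,\bu):=s(\bx,\varphi(\bu))$ is $\cC^3$ near the origin. Since $\|\varphi(\bu)\|\ge\|\bu\|$, strong minimality gives
\[
  v(\bzero,\bu)\ge v(\bzero,\bzero)+c\|\bu\|^2\qquad\text{for small }\bu.
\]
Thus $\nabla_{\bu}v(\bzero,\bzero)=\bzero$ and $\nabla^2_{\bu\bu}v(\bzero,\bzero)\succeq2cI$. By the implicit function theorem, the zeros of the $\cC^2$ mapping $\nabla_{\bu}v$ near the origin form the graph $\bu=\zeta(\bx)$ of a $\cC^2$ mapping.

For small $\bx$, identification and continuity give $H(\bx)=\varphi(\bu)$ with $\bu$ small. This $\bu$ minimizes $v(\bx,\cdot)$, so $\nabla_{\bu}v(\bx,\bu)=\bzero$ and $\bu=\zeta(\bx)$. Hence $H=\varphi\circ\zeta$ is $\cC^2$ near $\bzero$. Its first two derivatives are bounded on a small ball, so $H$ and $\nabla H$ are Lipschitz there.

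\smallskip
(ii) Write $H(\bx)=J\bx+E(\bx)$ with $J:=\nabla H(\bzero)$. Assumption~\ref{ass}(i) gives $\|J\|\le\gamma$. Put
\begin{equation}\label{eq:eps}
  \varepsilon:=\frac{\hg-\gamma}{1+\Ma\hg^{-m}},
\end{equation}
and choose $\delta\in(0,\rho]$ such that $\|E(\bx)\|\le\varepsilon(1-\gamma)\|\bx\|$ whenever $\|\bx\|\le\delta$. Let $\|\bx^0\|\le\frac{1-\gamma}{1+\gamma}\delta$ and set $t_k:=\hg^k\|\br^0\|$. Since $\|H(\bx^0)\|\le\gamma\|\bx^0\|$,
\begin{equation}\label{eq:start}
  (1-\gamma)\|\bx^0\|\le t_0\le(1+\gamma)\|\bx^0\|\le(1-\gamma)\delta.
\end{equation}
We show by induction that
\begin{equation}\label{eq:claim}
  \text{(a)}\ \ (1-\gamma)\|\bx^k\|\le t_k,\qquad
  \text{(b)}\ \ \|E(\bx^k)\|\le\varepsilon t_k,\qquad
  \text{(c)}\ \ \|\br^k\|\le t_k.
\end{equation}
Together with \eqref{eq:start}, this proves \eqref{eq:rate}. Note that (a) always implies (b), because $t_k\le(1-\gamma)\delta$. The case $k=0$ therefore follows from \eqref{eq:start}.

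Assume \eqref{eq:claim} up to index $k$. By the definitions of $E$ and $\br^j$, we have $(J-I)H(\bx^j)=J\br^j-E(\bx^j)$. Sum these identities with the weights $\alpha^k_j$. Using \eqref{eq:LS}, and $t_j\le\hg^{-m}t_k$ for $j\ge k-m_k$, we obtain
\begin{equation}\label{eq:key}
  \|(J-I)\bx^{k+1}\|
  =\Big\|J\sum_j\alpha^k_j\br^j-\sum_j\alpha^k_jE(\bx^j)\Big\|
  \le\gamma t_k+\varepsilon\Ma\hg^{-m}t_k
  =t_{k+1}-\varepsilon t_k.
\end{equation}
The left-hand side is at least $(1-\gamma)\|\bx^{k+1}\|$. This gives (a), and hence (b), at index $k+1$. Finally $\br^{k+1}=(J-I)\bx^{k+1}+E(\bx^{k+1})$ has norm at most $t_{k+1}-\varepsilon t_k+\varepsilon t_{k+1}\le t_{k+1}$, which is (c).
\end{proof}

\begin{remark}
The proof of (ii) takes from (i) only the differentiability of $H$ at $\bx^*$. It can therefore replace the Toth--Kelley theorem in each of the algorithm-specific results of \cite[Sections 3--6]{LBWW} as well. In the proximal linear method, the identified set $\{\by:G(\bx,\by)=\bzero\}$ moves with $\bx$. If $G$ is $\cC^3$ and $\nabla_{\by}G$ has full row rank, the proof of (i) covers this case with $\varphi(\bx,\bu)$ in place of $\varphi(\bu)$.
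\end{remark}

\section{Anderson acceleration with growing weights}\label{sec:growth}

This section is not needed for Theorem~\ref{thm:main}. In \eqref{eq:key}, the bound $\Ma$ multiplies only the remainders $E(\bx^j)$, never the iterates. By Theorem~\ref{thm:main}(i) these remainders are quadratic, which leaves room for the weights to grow.

\begin{theorem}\label{thm:growth}
Let Assumption~\ref{ass}(i) hold, and let $\nabla H$ be $L$-Lipschitz on $\cB_{\bx^*}(\rho)$ with $L>0$. Fix $\hg\in(\gamma,1)$ and $\Ma\ge1$, define $\varepsilon$ by \eqref{eq:eps}, and put $\delta:=\min\{\rho,\,2(1-\gamma)\varepsilon/L\}$. Then \eqref{eq:rate} holds for every run of Algorithm~\ref{alg:AA} such that
\[
  \|\bx^0-\bx^*\|\le\frac{1-\gamma}{1+\gamma}\,\delta
  \qquad\text{and}\qquad
  \sum_j|\alpha^k_j|\le\Ma\,\hg^{-(k-m_k)}\quad\text{for all }k.
\]
\end{theorem}

\begin{proof}
We repeat the induction above, with $\bx^*=\bzero$. Now $\|E(\bx)\|\le\frac L2\|\bx\|^2$ for $\|\bx\|\le\rho$. At index $j$, statement (a) and \eqref{eq:start} give $\|\bx^j\|\le\hg^j\delta$, so (b) improves to
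\[
  \|E(\bx^j)\|\le\frac L2\,\hg^j\delta\,\frac{t_j}{1-\gamma}\le\varepsilon\hg^jt_j.
\]
For $j\ge k-m_k$, the factor $\hg^j$ cancels the growth of the weights. Hence $\|\sum_j\alpha^k_jE(\bx^j)\|\le\varepsilon\Ma\hg^{-m}t_k$, and \eqref{eq:key} still holds. Assumption~\ref{ass}(ii) was used nowhere else.
\end{proof}

\section{Conclusions}

The theorem of Li, Bai, Wang and Wang follows from the implicit function theorem in coordinates on the active manifold and from the single estimate \eqref{eq:key}. That estimate controls the position and the residual of the new iterate together, so no separate argument is needed to keep the iterates near the solution. It also shows that the same rate holds when the weights grow like $\hg^{-k}$.

\end{document}
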